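# Faster Algorithms for the Nucleolus of Shortest Path Games

Claude

*Autonomous unpublished manuscript*

**Abstract** In a shortest path game the players are the arcs of a directed graph, and a coalition that connects a node $s$ to a node $t$ earns a reward minus the cost of the path it uses. For a simple directed graph with $n$ nodes, $m$ arcs and non-negative costs, we give a combinatorial algorithm that finds the nucleolus in $O(nm+n^2\log n)$ arithmetic operations, whether the core is empty or not. The previous bound, due to Baïou and Barahona, was $O(n^2m^4\log n)$. When the costs and the reward are polynomially bounded integers, a second deterministic algorithm approximates the nucleolus within any fixed inverse polynomial error in $m^{1+o(1)}$ operations. Both algorithms rest on a description of the nucleolus as a balanced potential.

**Keywords** Cooperative games · Shortest path games · Nucleolus · Minimum balancing

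## 1 Introduction

Consider a network in which every arc has an owner and a cost, and a reward is paid for joining two given nodes. The question of how the owners should share the profit leads to the shortest path games of Fragnelli et al. [11]. The nucleolus is one of the standard answers. Baïou and Barahona [4] gave an $O(n^2m^4\log n)$ algorithm for it, and we know of no better published bound.

We lower this bound to $O(nm+n^2\log n)$ with a strongly polynomial combinatorial algorithm. For polynomially bounded integer data, we also obtain the nucleolus up to an inverse polynomial error in almost-linear time. This second algorithm uses an interior point method and a data structure from [7].

There are two main steps. First we show that the nucleolus comes from a potential that balances the distances among certain nodes of a residual graph, called terminals. This holds whether or not the core is empty. It also shows that the procedure given in [4] for an empty core needs a correction, see Remark 6. Then we show how to balance these distances without computing them. This is needed because there can be $\Theta(n^2)$ of them in a sparse graph.

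Several earlier results are close to ours. The core was treated in [11] and the least core in [3]. Fang et al. [10] reduced the case of zero costs to simple flow games, whose nucleolus was found in polynomial time in [9,16]. Lu, Xiao and Fang [15] recently did so for simple flow games with public arcs and an empty core. Potentials and jumps come from Potters et al. [16], and were applied to shortest path games in [4]. When every node is a terminal, our balancing problem is that of Schneider and Schneider [18]. Our exact algorithm extends the method of Young, Tarjan and Orlin [19] for that case; see [2] for another extension. Our approximate algorithm follows the $\ell_1$ interior point methods of [6,8]. The idea of recognizing a cycle by the large flow that it carries appears in [7].

Section 2 collects definitions and tools. Section 3 passes from allocations to potentials, and Section 4 characterizes the nucleolus. Section 5 describes a process that balances the terminals, and Section 6 implements it in two ways. The running times are added up in Section 7.

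## 2 Preliminaries

Let $G=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs, without loops, parallel arcs or isolated nodes. Paths and cycles are directed and do not repeat nodes, while walks may do so. For a function $w$ on the arcs, $w(S)$ is its sum over a set or a walk $S$. Running times count arithmetic operations and comparisons.

We are given nodes $s\ne t$, costs $c:A\to\mathbb R_+$ and a reward $r$. The value of a coalition $S\subseteq A$ is

$$\mathbf v(S)=\max\big(\{0\}\cup\{r-c(P)\mid P\subseteq S \text{ is an } st\text{-path}\}\big).$$

An *allocation* is a vector $x$ with $x(A)=\mathbf v(A)$, and the *excess* of $S$ is $e(x,S)=x(S)-\mathbf v(S)$. The *core* consists of the allocations with no negative excess. The *nucleolus* is the unique allocation whose vector of excesses, sorted in non-decreasing order, is lexicographically largest [17].

As in [4], we do not impose $x(a)\ge\mathbf v(\{a\})$, so some authors would say prenucleolus. The two notions agree unless there is an arc $(s,t)$ of cost less than $r$, because our vector is non-negative by Lemma 2.

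Let $\lambda$ be the cost of a shortest $st$-path. If $\lambda\ge r$, the game and its nucleolus are zero. So we assume $\lambda<r$.

### 2.1 Potentials

A *potential* is a real function $p$ on the nodes. For weights $w$, the *slack* of $a=(u,v)$ is $w^p(a)=w(a)+p(u)-p(v)$. An arc is *tight* if its slack is zero, and $p$ is *feasible* if no slack is negative. A feasible potential exists if and only if no cycle has negative weight [1].

### 2.2 Network Flows

Let $\varphi(j)$ be the minimum cost of $j$ arc-disjoint $st$-paths, or $\infty$ if there are no such paths. This is the value of a minimum cost flow problem with unit capacities, so $\varphi$ is convex. Since $G$ is simple, $\varphi(n)=\infty$. The successive shortest path algorithm gives all the values of $\varphi$ in $O(nm+n^2\log n)$ time [1,12].

For polynomially bounded integer data, an integral minimum cost flow can be found deterministically in $m^{1+o(1)}$ time [5]. The same bound holds for shortest paths with negative weights, and hence for finding a feasible potential.

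### 2.3 Minimum Ratio Cycles

This sub-section is used only for the approximate algorithm. A *circulation* is a vector $\Delta$ on the arcs, with arbitrary signs, that conserves flow at every node. Given lengths $\tilde\ell>0$ and gradients $\tilde g$, let $\|\Delta\|=\sum_a\tilde\ell(a)|\Delta(a)|$.

Chen et al. [7, Section 3] give a deterministic data structure that maintains an $m^{o(1)}$-approximate minimizer of $\tilde g\cdot\Delta/\|\Delta\|$ under arbitrary insertions and deletions of arcs. It also pushes flow along this minimizer by means of dynamic trees; see also [14]. We use it in the following form.

There is a number $\kappa$ with $m^{-o(1)}\le\kappa\le1/4$ such that, for $\gamma=\kappa/12$ and $\Gamma=\kappa^2/8$, one can store a flow $f$ on a graph with at most $m$ arcs and support two operations.

- *Update* reads $f(a)$ for an arc $a$, and gives $a$ a new length and gradient. We denote by $\tilde f(a)$ the flow on $a$ at its last update.
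- *Improve* either certifies that $|\tilde g\cdot\Delta|\le\|\Delta\|/4$ for every circulation $\Delta$, or adds to $f$ a circulation $\Delta$ with $\tilde g\cdot\Delta=-\Gamma\le-\kappa\|\Delta\|$. In the second case it reports a set of arcs that includes all those with $\tilde\ell(a)|f(a)-\tilde f(a)|>\gamma$.

If the lengths, their inverses and the gradients are polynomially bounded, then $j$ operations take $(m+j)m^{o(1)}$ time, and $j$ calls to Improve report $jm^{o(1)}$ arcs in total.

## 3 A change of variables

In this section we find a family of allocations, indexed by potentials, that contains the nucleolus. Define

$$R=\min_{j\ge1}\frac{r-\lambda+\varphi(j)}{j},\qquad \epsilon=R-r. \tag{1}$$

Let $k$ attain the minimum. Let $P^1,\dots,P^k$ be arc-disjoint $st$-paths of total cost $\varphi(k)$, and let $F$ be their union. Taking $j=1$ shows that $\epsilon\le0$, and that $\epsilon=0$ if $k=1$. We also have

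$$kR-c(F)=r-\lambda\ \ge\ jR-\varphi(j)\quad\text{for all } j\ge0. \tag{2}$$

Let $\pi(t)=R$ and $\pi(v)=0$ for $v\neq t$. We build a graph $H$ with weights $w$ from $G$ as follows.

- Discard the nodes that lie on no $st$-walk.
- Give every remaining arc $a\notin F$ the weight $w(a)=c^\pi(a)$.
- Replace every $a\in F$ by its reverse $\bar a$, with $w(\bar a)=-c^\pi(a)$.
- Identify $s$ and $t$ into one node $o$.

The nodes met by $F$ are the *terminals*, and $T$ denotes their set in $H$. The reversed paths $P^i$ are cycles through $o$ that cover $T$. Every other node lies on a walk between two terminals that avoids $F$. Thus $H$ is strongly connected.

For a potential $p$ on $H$ define

$$x_p(a)=w^p(\bar a)\ \text{ if } a\in F,\qquad x_p(a)=0\ \text{ otherwise.}$$

Since $p(s)=p(t)$, we have $x_p(P^i)=R-c(P^i)$. So $x_p$ is an allocation by (2). It depends only on the differences of $p$ on $T$.

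**Lemma 1** *The graph $H$ has no negative cycle. If $p$ is feasible, $x=x_p$, and $P$ is an $st$-path contained in $S$, then*

$$x(S)+c(P)-r=\epsilon+x(S\setminus P)+w^p(P\setminus F). \tag{3}$$

*In particular, every excess of $x$ is at least $\epsilon$.*

*Proof* A cycle $C$ of $H$ is a cycle, an $st$-path or a $ts$-path in the residual graph of $F$. Augmenting along it gives a 0–1 flow $F'$ of some value $j\ge k-1\ge0$. By (2),

$$w(C)=c^\pi(F')-c^\pi(F)=c(F')-jR+r-\lambda\ge0.$$

The terms in $p$ cancel along $P$, so $c(P)-R=c^\pi(P)=w^p(P\setminus F)-x(P)$. This gives (3). Finally, $e(x,S)$ is the minimum of $x(S)\geq 0$ and of the left-hand sides of (3) over all $P\subseteq S$. □

The first part of the next proof is the argument of [4, Lemma 5].

**Lemma 2** *The nucleolus equals $x_p$ for some feasible potential $p$.*

*Proof* Let $x$ be the nucleolus, and suppose that $x(a)<0$. Then the minimum excess is negative, so it is not attained by $A$. Every coalition $S$ that attains it contains $a$, because otherwise $S\cup\{a\}$ would have a smaller excess. For a small $\xi>0$, add $(m-1)\xi$ to $x(a)$ and subtract $\xi$ from the other components. The excess of each such $S$ grows by $(m-|S|)\xi>0$, a contradiction. Thus $x\ge0$.

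By Lemma 1 some allocation has all its excesses at least $\epsilon$, and therefore so does $x$. Hence $(x+c)(P)\ge R$ for every $st$-path $P$. Summing over $P^1,\dots,P^k$ gives

$$r-\lambda=x(A)\ge x(F)\ge kR-c(F)=r-\lambda.$$

So $x$ vanishes outside $F$, and each $P^i$ is a shortest path for $x+c$, of length $R$.

Let $D(v)$ be the distance from $s$ to $v$ for $x+c$, and let $p=D-\pi$. Then $p(s)=p(t)=0$. For $a=(u,v)\notin F$ we have $w^p(a)=c(a)+D(u)-D(v)\ge0$. For $a=(u,v)\in F$ we have $w^p(\bar a)=D(v)-D(u)-c(a)=x(a)\ge0$. □

## 4 The nucleolus

Now we determine the potential of Lemma 2. Let $d(u,v)$ be the distance from $u$ to $v$ in $H$ for the weights $w$. For a non-empty proper subset $U$ of $T$ and any potential $p$, let

$$\operatorname{out}_p(U)=\min\{d(u,v)+p(u)-p(v)\mid u\in U,\ v\in T\setminus U\},$$

and $\operatorname{in}_p(U)=\operatorname{out}_p(T\setminus U)$. We call $p$ *$\beta$-balanced* if $|\operatorname{out}_p(U)-\operatorname{in}_p(U)|\le\beta$ for every such $U$, and *balanced* if this holds with $\beta=0$.

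Following [16], a *jump* is a path of $G$ with no arc in $F$, whose ends are terminals and whose other nodes are not. A *link* is a jump or a reversed arc of $F$. Every path of $H$ between terminals is a sequence of links. So, if $p$ is feasible, $\operatorname{out}_p(U)$ is the smallest slack of a link that leaves $U$, and $\operatorname{in}_p(U)$ is the smallest slack of a link that enters $U$.

The lemma below uses a perturbation of the kind that underlies Kohlberg's criterion [13].

**Lemma 3** *If $p$ is feasible and $x=x_p$ is the nucleolus, then $p$ is balanced.*

*Proof* Otherwise, after taking complements if needed, some $U$ has $\operatorname{out}_p(U)<\operatorname{in}_p(U)$. Let $\chi$ be the indicator function of $U$, with $\chi(s)=\chi(t)$. Define $h(a)=\chi(v)-\chi(u)$ for $a=(u,v)\in F$, and $h(a)=0$ for $a\notin F$. Then $h(P^i)=0$ for all $i$, so $h(A)=0$. Notice that $\bar a$ leaves $U$ when $h(a)=1$, and enters $U$ when $h(a)=-1$.

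*(a) If $h(S)<0$, then $e(x,S)\ge\epsilon+\operatorname{in}_p(U)$.*

The set $S$ contains an arc $a$ with $h(a)=-1$, so $x(S)\ge x(a)\ge\operatorname{in}_p(U)$. It remains to bound the right-hand side of (3) for each $st$-path $P\subseteq S$. If $h(S\setminus P)<0$, the same reasoning gives $x(S\setminus P)\ge\operatorname{in}_p(U)$.

Otherwise $h(P)<0$. The path $P$ consists of arcs of $F$ and jumps, and the changes of $\chi$ along these pieces add up to zero. Hence one of the jumps enters $U$, and $w^p(P\setminus F)\ge\operatorname{in}_p(U)$.

*(b) Some coalition $S$ has $h(S)>0$ and $e(x,S)\le\epsilon+\operatorname{out}_p(U)$.*

Let $L$ be a link that leaves $U$ with slack $\operatorname{out}_p(U)$. If possible, choose it to be a reversed arc.

Suppose that $L=\bar a$. If $k=1$, then $\epsilon=0$ and we take $S=\{a\}$. If $k\ge2$, we take $S=P^i\cup\{a\}$ for a path $P^i$ that avoids $a$, and apply (3).

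Suppose now that $L$ is a jump from $u$ to $v$. We claim that $F$ contains no path from $v$ to $u$ in $G$. Such a path $Q$ would form a closed walk with $L$, so $w^p(L)-x(Q)=c(L)+c(Q)\ge0$. Since $h(Q)=1$, some $a\in Q$ would have $h(a)=1$ and $x(a)\le w^p(L)$. This contradicts the choice of $L$.

Take $P^i$ through $u$ and $P^j$ through $v$. By the claim, the part of $P^i$ up to $u$ and the part of $P^j$ from $v$ on have no common node. Together with $L$ they form an $st$-path $S$. We have $h(S)=1$, and (3) gives $e(x,S)\le\epsilon+w^p(L)$. This proves (b).

By (a) and (b), among the coalitions with $h(S)\ne0$, all those of smallest excess have $h(S)>0$. So for a small $\xi>0$ the allocation $x+\xi h$ is lexicographically better than $x$, a contradiction. □

Next we see that the balance condition determines the potential on $T$, and is stable under errors.

**Lemma 4** *If $p^*$ is balanced and $p$ is $\beta$-balanced, then any two values of $p-p^*$ on $T$ differ by at most $n\beta/2$.*

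*Proof* Sort these values, and consider a gap of size $g>0$ between two consecutive ones. Let $U$ be the set of terminals above the gap. Then $\operatorname{out}_p(U)\ge\operatorname{out}_{p^*}(U)+g$ and $\operatorname{in}_p(U)\le\operatorname{in}_{p^*}(U)-g$. Thus $2g\le\beta$. There are fewer than $n$ gaps. □

Lemmas 2, 3 and 4 give the following characterization.

**Theorem 5** *If $p$ is balanced, then $x_p$ is the nucleolus. If $p$ is $\beta$-balanced, then $x_p$ differs from the nucleolus by at most $n\beta/2$ in each component.*

**Remark 6** Take the arcs $(s,u),(u,t),(s,v),(v,t),(u,v)$, in this order, with zero costs and $r=1$. Here $k=2$, $R=1/2$, and the core is empty. For $p(o)=0$, $p(u)=1/3$, $p(v)=1/6$, the cycle $o,u,v,o$ of $H$ has slack $1/6$ on each arc, and the other slacks are larger. So $p$ is balanced and the nucleolus is $(\frac13,\frac16,\frac16,\frac13,0)$.

As written, the procedure of [4, Section 6.3] first maximizes the slack of the jump $(u,v)$, asking only that $x\ge0$. It ends with $(\frac12,0,0,\frac12,0)$. This vector has eight coalitions with the minimum excess $-1/2$, while the nucleolus has four. The reason is that the coalitions $P^i\cup\{a\}$ are redundant for the least core, but not at the later stages. Coalitions of this type also appear in [15, Lemma 11].

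## 5 Balancing the terminals

By Theorem 5 we could compute all distances between terminals and apply [19] to the resulting dense graph. That takes $O(n^3)$ time. To do better we work in $H$ itself.

From now on the loops of $H$ are removed, which does not change $d$. Let $N\le n$ and $M\le m$ be the numbers of nodes and arcs of $H$. We may assume $N\ge2$.

Consider the following process, with a clock $\mu$ that starts at zero. At first the terminals are *awake* and the other nodes are *asleep*. An arc is *running* if its tail is awake and the arc has not been stopped. The weight of every running arc decreases at unit speed, and $w_\mu$ denotes the weights at time $\mu$. At any time we may *stop* running arcs, one after another. Stopping an arc wakes its head, if it was asleep. The process ends when all arcs have been stopped.

We call this a *run with tolerance $\eta$* if two rules are respected.

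- **(R1)** There is never a cycle of negative weight.
- **(R2)** When an arc is stopped, its two ends lie on a closed walk of current weight at most $\eta$.

**Lemma 7** *If $p$ is feasible for the final weights of a run with tolerance $\eta$, then $p$ is $2N\eta$-balanced for the initial weights $w$.*

*Proof* Let $\tau(v)$ be the time when $v$ wakes, and $\theta(a)$ the time when $a$ is stopped. For $a=(u,v)$, both $\tau(u)$ and $\tau(v)$ are at most $\theta(a)$. Feasibility of $p$ gives

$$w^p(a)\ge\theta(a)-\tau(u)\ge0,\qquad w^p_\mu(a)\ge0\ \text{ for all }\mu. \tag{4}$$

Fix $U$, and let $\bar\mu=\operatorname{out}_p(U)$. By symmetry it is enough to refute the assumption

$$\operatorname{in}_p(U)>\bar\mu+2N\eta. \tag{5}$$

Let $a_1,\dots,a_q$ be a path from $U$ to $T\setminus U$ with slack $\bar\mu$. By (4) we have $w^p(a_1)\ge\theta(a_1)$, and $w^p(a_i)\ge\theta(a_i)-\theta(a_{i-1})$ for $i>1$. Adding these inequalities shows that every $a_i$ is stopped by time $\bar\mu$.

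Color $U$ red and $T\setminus U$ blue. We go through the arcs stopped by time $\bar\mu$, in the order in which they are stopped, and color each node when it wakes. We maintain two properties, where $j$ is the number of awake non-terminals.

1. The two ends of every stopped arc have the same color.
2. Every awake node $y$ has a walk $I(y)$ from a terminal of its color to $y$, and a walk $O(y)$ from $y$ to a terminal of its color, with $w^p(I(y))\le\tau(y)+j\eta$ and $w^p(O(y))\le j\eta$.

For terminals we use empty walks. Suppose that $a=(u,v)$ is about to be stopped at time $\theta\le\bar\mu$, and let $C$ be the closed walk of (R2). It contains the awake node $u$. Cut $C$ into pieces at its awake nodes, and consider a piece $Q$ from $y$ to $y'$. By (4), $w^p_\theta(Q)\le w_\theta(C)\le\eta$. The inner nodes of $Q$ are asleep, so only its first arc has lost weight. Therefore

$$w^p(Q)\le\eta+\theta-\tau(y). \tag{6}$$

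If $y$ were blue and $y'$ red, the walk $I(y)\,Q\,O(y')$ would go from $T\setminus U$ to $U$ with slack at most $\theta+(2j+1)\eta$. This contradicts (5). Since $C$ is closed, all its awake nodes have the color of $u$. If $v$ is already awake, both properties are preserved.

Otherwise $v$ splits some piece $Q$, from $y$ to $y'$, into $Q'$ and $Q''$. Give $v$ the color of $u$, and set $I(v)=I(y)\,Q'$ and $O(v)=Q''\,O(y')$. By (6), $w^p(I(v))\le\theta+(j+1)\eta$, and $\theta=\tau(v)$. No arc of $Q''$ has lost weight, so $w^p(O(v))\le(j+1)\eta$. Again both properties hold.

Thus every $a_i$ has ends of the same color. This is impossible, since the path starts at a red node and ends at a blue one. □

## 6 Computation of a run

### 6.1 A run with tolerance zero

We adapt the parametric shortest path method of [19]. The additional point is that arcs can start running during the computation. We maintain the following.

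- A partition of the nodes into *blocks*. The stopped arcs are exactly those inside blocks, and every sleeping node is a block by itself.
- A potential $p$ that is feasible for $w_\mu$, such that the tight arcs inside each block make it strongly connected.
- A set $B$ of tight arcs that forms a spanning arborescence on the blocks, rooted at the block of $o$.

Let $\nu(v)$ be the number of running arcs on the path of $B$ from the root to the block of $v$. As the clock advances, we decrease $p(v)$ at speed $\nu(v)$. Then the slack of $a=(u,v)$ decreases at speed

$$\rho(a)=\begin{cases}\nu(u)-\nu(v)+1&\text{if } a \text{ is running},\\ \nu(u)-\nu(v)&\text{otherwise.}\end{cases}$$

This is zero for the arcs in $B$ and for the arcs inside blocks. The sum of $\rho$ over a cycle is its number of running arcs.

**Step 0.** Set $\mu=0$ and make each node a block. Let $p$ be the distances from $o$, and $B$ a shortest path arborescence.

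**Step 1.** If there is only one block, finish. Otherwise advance the clock, possibly by zero, until an arc $a=(u,v)$ with $\rho(a)>0$ is tight. Let $X$ be the set of nodes in the block of $v$ and in its descendants.

**Step 2.** If $u\notin X$, put $a$ into $B$ in place of the arc that enters the block of $v$. Add $\rho(a)$ to $\nu$ on $X$, and go to Step 1.

**Step 3.** If $u\in X$, then $a$ and a path of $B$ form a cycle of blocks. Merge these blocks. Stop the arcs of the cycle in cyclic order, beginning with a running one, and then stop the remaining arcs inside the new block. Contract the cycle in $B$, recompute $\nu$, and go to Step 1.

**Lemma 8** *This algorithm produces a run with tolerance zero, and a feasible potential for its final weights, in $O(NM+N^2\log N)$ time.*

*Proof* If there are several blocks, some arc leaves the root block. This arc is running and lies on a cycle, so some arc has $\rho>0$. Thus Step 1 is well defined. It keeps $p$ feasible, which gives (R1).

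The cycle in Step 3 has $\rho(a)>0$ running arcs, so we can begin with one of them. Each later arc has an awake tail when its turn comes. The new block is strongly connected by tight arcs, so (R2) holds with $\eta=0$. The invariants are preserved by both Step 2 and Step 3.

We always have $0\le\nu(v)<N$. Merging $q$ blocks removes at most $q-1$ arcs from any path of $B$, and the other running arcs of the path keep running. So all merges together decrease $\nu(v)$ by less than $N$. Step 2 increases $\nu(v)$ whenever $v\in X$. Hence each node belongs to $X$ in at most $2N$ executions of Step 2.

We store weights and potentials as affine functions of $\mu$, and keep the nodes in a Fibonacci heap [12]. The key of $v$ is the earliest time at which an arc entering $v$, with $\rho>0$, becomes tight.

In Step 2 we recompute the keys of the nodes in $X$, and delete and reinsert these nodes. For an arc leaving $X$, the slack is unchanged and $\rho$ grows, so the key of its head can only decrease. Arcs with no end in $X$ are unaffected. Thus Step 2, including the search for $X$, takes amortized time $O(\deg(v)+\log N)$ for each $v\in X$. The total is $O(NM+N^2\log N)$.

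Step 3 occurs fewer than $N$ times, and each time we rebuild everything in $O(M)$ time. Step 0 takes $O(NM)$ time with the Bellman–Ford algorithm. □

For rational data the numbers have polynomial size. Indeed, $p(v)$ is always the current weight of a tight path from $o$, made of arcs of $B$ and arcs inside blocks. So each time found in Step 1 is an integer combination of initial weights and earlier merging times, divided by $\rho(a)\le N$. Only the merges, fewer than $N$, pass a new factor to later denominators. Also, by (R1) no arc loses more than $N\max|w|$, so $\mu\le N^2\max|w|$.

### 6.2 A run with small tolerance

Here we assume that $|w(a)|\le1/M$ for all $a$. Let $\delta$ satisfy $m^{-O(1)}\le\delta\le1/(2M)$. We compute a run with initial weights $w+\delta$.

Instead of a potential, we keep a circulation $f>0$ that nearly minimizes

$$\Phi=\sum_a\big(w_\mu(a)f(a)+\psi(f(a))\big),\qquad \psi(z)=\frac1z-\ln z .$$

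Let $\ell(z)=-\psi'(z)=1/z+1/z^2$. Direct calculation gives

$$0<\psi''(z)\le\ell(z)^2,\qquad |(1/\ell)'(z)|\le1,\qquad 1/\ell(z)<z. \tag{7}$$

We use the data structure of Sub-section 2.3. To *refresh* an arc $a$ is to update it with

$$\tilde\ell(a)=\ell(f(a)),\qquad \tilde w(a)=w_\mu(a),\qquad \tilde g(a)=\tilde w(a)-\tilde\ell(a).$$

**Step 0.** Fix an out-arborescence and an in-arborescence rooted at $o$. For each arc, send one unit along the closed walk that goes from $o$ to the arc and back through these arborescences. This gives a circulation with $1\le f\le2M+1$, which can be computed in linear time. Set $\mu=0$ and refresh all arcs.

**Step 1.** Call Improve and refresh the reported arcs. Repeat until a certificate is returned.

**Step 2.** While some running arc has $\tilde\ell(a)\le\delta$, stop it. If no running arc is left, finish.

**Step 3.** Advance the clock until a running arc has $\tilde w(a)-w_\mu(a)=\gamma\tilde\ell(a)$. Refresh this arc and go to Step 1.

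Since $H$ is strongly connected, all arcs have been stopped when the algorithm finishes. Before each call to Improve, and throughout Steps 2 and 3, every arc satisfies

$$\tilde\ell\,|f-\tilde f|\le\gamma,\qquad 0\le\tilde w-w_\mu\le\gamma\tilde\ell. \tag{8}$$

Moreover, if $\tilde\ell\,|z-\tilde f|\le\xi\le1/2$, then (7) gives $z>0$ and $|\tilde\ell/\ell(z)-1|\le\xi$. Therefore

$$\tfrac23\tilde\ell\le\ell(z)\le2\tilde\ell,\qquad |\ell(z)-\tilde\ell|\le2\xi\tilde\ell. \tag{9}$$

**Lemma 9** *Every cycle has weight at least $\delta/2$ at all times. When an arc is stopped, it lies on a cycle of weight at most $8NM\delta$.*

*Proof* Let $C$ be a cycle. The certificate of Step 1 gives $|\tilde w(C)-\tilde\ell(C)|\le\tilde\ell(C)/4$. By (8), in Step 2 and while the clock advances in Step 3 we have

$$\tfrac12\tilde\ell(C)\le w_\mu(C)\le\tfrac54\tilde\ell(C). \tag{10}$$

Initially $C$ has weight at least $\delta$. Its weight changes only when the clock advances and $C$ contains a running arc. That arc has $\tilde\ell>\delta$, so the first statement follows from (10).

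If $a$ is being stopped, then $f(a)>1/\ell(f(a))\ge1/(2\delta)$ by (7) and (9). Decompose $f$ into at most $M$ cycles. One of them, say $C$, contains $a$ and has $f\ge1/(2M\delta)\ge1$ on all its arcs. On these arcs $\ell(f)\le2/f\le4M\delta$, so $\tilde\ell\le6M\delta$ by (9). Now (10) gives $w_\mu(C)\le8NM\delta$. □

So we have a run with tolerance $8NM\delta$. To bound the work, we show that both the changes of flow and the passage of time decrease $\Phi$.

**Lemma 10** *The algorithm takes $m^{1+o(1)}$ time.*

*Proof* Suppose that Improve adds $\Delta$ to $f$. Then $\|\Delta\|\le\Gamma/\kappa=\kappa/8$. By (8), the bounds (9) apply with $\xi=1/2$ on the whole segment from $f$ to $f+\Delta$. In particular the flow stays positive, and $\psi''\le4\tilde\ell^2$ on this segment.

The gradient of $\Phi$ at $f$ is $g=w_\mu-\ell(f)$. By (8) and (9), $|g-\tilde g|\le3\gamma\tilde\ell$ on every arc. So Taylor's formula bounds the change in $\Phi$ by

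$$\tilde g\cdot\Delta+3\gamma\|\Delta\|+2\|\Delta\|^2\le-\Gamma+\frac\Gamma4+\frac\Gamma4=-\frac\Gamma2 .$$

While the clock advances, the term of each running arc $a$ in $\Phi$ decreases at speed $f(a)$. Suppose that Step 3 refreshes $a$. Since the previous refresh of $a$, its weight has dropped by $\gamma\tilde\ell(a)$, and during this drop $f(a)\ge1/(2\tilde\ell(a))$. So the drop has decreased $\Phi$ by at least $\gamma/2$. Different executions of Step 3 are charged to different arcs or to non-overlapping time intervals.

Initially $\Phi\le7M$. By Lemma 9 and a decomposition of $f$ into cycles, $w_\mu\cdot f\ge\frac{\delta}{2N}\sum_af(a)$. Using $\frac{\delta}{4N}z-\ln z\ge-\ln\frac{4N}{\delta}$, we obtain

$$\sum_a\Big(\frac{\delta}{4N}f(a)+\frac1{f(a)}\Big)\le\Phi+M\ln\frac{4N}\delta. \tag{11}$$

The left-hand side is positive, so $\Phi$ decreases by $O(m\log m)$ in total. Hence there are $O(m\log m/\Gamma)$ successful calls to Improve and $O(m\log m/\gamma)$ executions of Step 3. Both numbers are $m^{1+o(1)}$. Each certificate but the last is followed by an execution of Step 3. So the total numbers of calls and of refreshes are also $m^{1+o(1)}$.

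Since $\Phi\le7M$ throughout, (11) shows that $f(a)$ and $1/f(a)$ are polynomially bounded. Weights only decrease, and every arc lies on a cycle of positive weight, so $|w_\mu|\le2$. Thus the hypotheses of Sub-section 2.3 hold.

Finally, the arcs needed in Steps 2 and 3 are found with priority queues. An entry changes only when its arc is refreshed, starts running or is stopped. □

## 7 Complexity

It remains to put the pieces together. By Sub-section 2.2, we obtain $\lambda$, $R$, $k$ and $F$ in $O(nm+n^2\log n)$ time. Building $H$ takes linear time. By Lemmas 7 and 8 we find a balanced potential $p$ in $O(nm+n^2\log n)$ time, and $x_p$ is the nucleolus by Theorem 5. This proves our main result.

**Theorem 11** *The nucleolus of a shortest path game on a simple directed graph with non-negative costs can be computed exactly in $O(nm+n^2\log n)$ time, by a strongly polynomial combinatorial algorithm.*

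Assume now that the costs and the reward are integers at most $m^b$, for a constant $b\geq 1$. The ratio in (1) decreases from $j$ to $j+1$ exactly when

$$j\varphi(j+1)-(j+1)\varphi(j)<r-\lambda.$$

The left-hand side is non-decreasing in $j$ as long as $\varphi(j)$ is finite, because $\varphi$ is convex. So a binary search finds $k$ and $F$ with $O(\log m)$ minimum cost flow computations, in $m^{1+o(1)}$ time.

The weights of $H$ are at most $2m^b$ in absolute value. Divide them by $2m^{b+1}$, and apply Sub-section 6.2 with $\delta=1/(18n^3m^{2b+2})$. Round the final weights down to multiples of $\delta/(2N)$. By Lemma 9 this creates no negative cycle. The multipliers are polynomially bounded integers, so we can find a feasible potential $p$ for the rounded weights in $m^{1+o(1)}$ time. It is also feasible for the final weights.

By Lemmas 7 and 9, $p$ is $16N^2M\delta$-balanced for $w+\delta$. Adding $\delta$ to the weights increases each distance by at most $N\delta$, so $p$ is $17N^2M\delta$-balanced for $w$. After we undo the scaling, Theorem 5 bounds the error in each component by $2m^{b+1}\cdot9n^3m\delta=m^{-b}$. We have proved the following.

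**Theorem 12** *Let $b\ge1$ be a constant. If the costs and the reward are non-negative integers at most $m^b$, then an allocation that differs from the nucleolus by at most $m^{-b}$ in each component can be computed deterministically in $m^{1+o(1)}$ time.*

Theorem 12 gives only an approximation. The last remark shows that, under the same hypotheses, the exact answer can have quadratic length.

**Remark 13** Take a path $s=v_0,v_1,\dots,v_{q+1}=t$ with zero costs, where $q\ge2$. Add the arcs $(v_{i-2},v_i)$ with cost $3i$ for $2\le i\le q$, and let $r=(q+2)^2$. Then $k=1$ and $F$ is the path.

Pay $x_i$ to the arc $(v_{i-1},v_i)$, where $x_1=2$, $x_i=(3i-x_{i-1})/2$ for $2\le i\le q$, and $x_{q+1}$ is the rest of $r$. For $i\le q$ we have $x_i=i+\frac13-\frac43(-\frac12)^i$, so $x_1=x_2\le\dots\le x_{q+1}$. The arc $(v_{i-2},v_i)$ has slack $x_i$. Thus every arc of $H$ lies on a cycle in which it has the largest slack. As all nodes are terminals, the corresponding potential is balanced, and $x$ is the nucleolus.

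For $2\le i\le q$ the denominator of $x_i$ is $2^{i-2}$. So the nucleolus, written as a list of fractions, takes $\Omega(n^2)$ bits, although $m<2n$.
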